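# Catastrophic overfitting of unregularized stochastic gradient flow in three-cluster Gaussian mixture classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behavior of the stochastic gradient flow of Mignacco, Krzakala, Urbani and Zdeborová on their non-convex three-cluster problem, with logistic loss, a door activation of fixed onset and no ridge penalty. Time tends to infinity for a typical dataset of fixed, large dimension. Below two samples per dimension, for any batch fraction smaller than one and any persistence time, the randomly initialized flow almost surely approaches the infimum of the loss. The weights grow like $\sqrt{\ln t}$ along a locally max-margin direction orthogonal to the samples of the central cluster. The training accuracy reaches 100% and the generalization error tends to $1/2$, however well the clusters are separated. Above two samples per dimension the weights stay bounded in mean square. For well-separated clusters and slightly fewer than two samples per dimension, full-batch gradient flow from a small enough random initialization stays bounded and ends up better than chance. In that regime the mini-batch noise causes the failure.

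## 1 Introduction

The noise of stochastic gradient descent (SGD) is commonly credited with two benefits: it frees the algorithm from local minima, and it limits overfitting. Mignacco, Krzakala, Urbani and Zdeborová [1] built a setting in which both can be examined. They defined a continuous-time stochastic gradient flow (SGF) with persistent mini-batches and followed it by dynamical mean-field theory (DMFT) on Gaussian mixtures. Over the times they studied, a finite batch size acted as a regularizer.

For their convex two-cluster problem, the end point of unregularized training on separable data is the max-margin classifier. We ask the corresponding question for their non-convex three-cluster problem. *Where does unregularized training end, and does the mini-batch noise change the answer?* We find that the two supposed benefits can conflict. There are local minima that generalize, the noise escapes them, and at the bottom of the landscape the classifier is no better than chance.

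**Related work —** DMFT has been proved on bounded time intervals for gradient flow [2] and for several forms of SGD [3, 4, 5]. Those results do not identify the end point of a non-convex dynamics. Simulations and DMFT indicate that mini-batch noise helps signal recovery in other non-convex problems [6, 7]. DMFT also predicts late overfitting in wide two-layer networks [8], and SGD has been observed to reach bad global minima from adversarial initializations [9]. We use the term *catastrophic overfitting* as in [10].

Implicit bias is well understood for linear classifiers [11, 12]. Our splitting of the weights into a bounded part and a diverging part follows [13]. For homogeneous and nearly homogeneous networks, convergence to stationary points of a margin problem is known once the loss is assumed to be small [14, 15, 16], and we adapt the margin computation of those works. Their theorems do not apply to the door activation, for which the margins of the central cluster are bounded. We also make no small-loss assumption.

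The closest mechanism appears in [17], where a non-degenerate noise that vanishes with the loss drives SGD to global minima. Actual mini-batch noise also vanishes at certain saddles, which can then attract the dynamics [18]. See [19] for randomly switched flows with a common zero. Our problem has such saddles at infinity, and excluding them is the main step of the proof.

**Main contributions —** We consider logistic loss, a fixed onset and no ridge penalty, and write $\alpha$ for the number of samples per dimension.

- We prove that SGF has a sharp divergence threshold at $\alpha=2$, independent of the cluster noise, the onset, the persistence time and the batch fraction $b<1$. Below it, at fixed dimension, we characterize the limiting direction and the rate at which the generalization error tends to $1/2$.
- For small cluster noise and $\alpha$ just below 2, we prove that an extensive loss barrier confines gradient flow started from a small initialization, while SGF diverges.
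- In the same regime, with a large onset, we exhibit local minima of arbitrarily small generalization error. SGF leaves their neighborhoods too.

## 2 Setting and definitions

The training set has $n=\lfloor\alpha d\rfloor$ points in $\mathbb R^d$. "With high probability" (w.h.p.) refers to the training set, as $d\to\infty$ with all other parameters fixed.

**Three-cluster dataset:** Fix a unit vector $e$ and a noise level $\Delta>0$. The samples are independent, with
$$x_\mu=c_\mu e+\sqrt\Delta\,z_\mu,\qquad z_\mu\sim\mathcal N(0,I_d).$$
Independently of $z_\mu$, the coefficient $c_\mu$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The *central* samples, $I_-=\{\mu:c_\mu=0\}$, have label $y_\mu=-1$. The remaining *outer* samples, $I_+$, have label $+1$. Let $n_\pm=|I_\pm|$, and let $\Pi$ be the orthogonal projection onto the subspace orthogonal to all central samples.

**Loss function:** We rescale the weights of [1] as $u=w/\sqrt d$, and call $r_\mu=x_\mu\cdot u$ the fields. The network predicts $\operatorname{sgn}(r^2-L^2)$, with a fixed onset $L>0$. The loss is $\sum_\mu\ell(y_\mu(r_\mu^2-L^2))$, where $\ell(v)=\ln(1+e^{-v})$. After subtracting $n_-\ell(L^2)$ and dividing by $d$, it becomes
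$$h(u)=\frac1d\sum_\mu\Lambda_\mu(r_\mu)\ \ge 0 .$$
Here $\Lambda_\mu=V$ for outer samples and $\Lambda_\mu=U$ for central ones, with
$$V(r)=\ln(1+e^{L^2-r^2}),\qquad U(r)=\ln\frac{1+e^{r^2-L^2}}{1+e^{-L^2}} .$$
Both functions are even and smooth, with bounded second derivative. Put $\theta=1/(1+e^{L^2})$. The function $U$ is convex, and
$$\theta r^2\le U(r)\le\theta r^2+r^4/8,\qquad 2\theta\le U'(r)/r\le2,\qquad U''(0)=2\theta. \tag{1}$$
The function $V$ satisfies $0<-V'(r)/r\le2$ and $V''(0)=-2\theta e^{L^2}$. It is convex on $[L+1,\infty)$, and as $r\to+\infty$,
$$V(r)\sim e^{L^2-r^2},\qquad -V'(r)\sim2rV(r),\qquad V''(r)\sim4r^2V(r). \tag{2}$$

**Generalization error:** Let $m=e\cdot u$ be the magnetization, $Q=\Delta|u|^2$, and $\xi\sim\mathcal N(0,1)$. Then
$$\varepsilon_{\rm gen}=\tfrac12\,\mathbb P\big(|\sqrt Q\,\xi|>L\big)+\tfrac12\,\mathbb P\big(|m+\sqrt Q\,\xi|<L\big). \tag{3}$$
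In particular,
$$\frac12-\frac{L}{\sqrt{2\pi Q}}\le\varepsilon_{\rm gen}\le\frac12, \tag{4}$$
and the upper bound is strict when $m\ne0$.

## 3 Stochastic gradient-flow training dynamics

**Persistent mini-batches —** Fix a batch fraction $b\in(0,1)$ and a time $\tau>0$. Each sample has an independent indicator $s_\mu(t)\in\{0,1\}$, which turns on at rate $1/\tau$ and off at rate $(1-b)/(b\tau)$. The chain $s=(s_\mu)$ is reversible for the product Bernoulli($b$) law $\pi$. We denote its generator by $\mathcal G$.

**Stochastic gradient flow —** In our variables, the SGF of [1] without ridge penalty reads
$$\dot u=-\frac1d\sum_\mu s_\mu(t)\,\Lambda_\mu'(r_\mu)\,x_\mu . \tag{5}$$
Gradient flow (GF) is the case $s_\mu\equiv1$, that is, $\dot u=-\nabla h(u)$. The initialization used in [1] is $u(0)\sim\mathcal N(0,RI_d/d)$, with $R>0$.

## 4 Long-time theory for SGF

We call a dataset with $n_-<d$ *regular* if

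- **(R1)** $x_\mu\cdot x_\nu\ne0$ for all $\mu,\nu$, and $x_\mu\cdot\Pi x_\nu\neq0$ for all $\mu,\nu\in I_+$;
- **(R2)** $e^{L^2}\sum_{I_+}|x_\mu|^2>\sum_{I_-}|x_\mu|^2$.

Given $n_-<d$, condition (R1) holds almost surely. Condition (R2) holds w.h.p., because the ratio of the two sums tends to one.

For a sign pattern $\sigma\in\{\pm1\}^{I_+}$ that makes the constraints feasible, define
$$\hat u_\sigma=\arg\min\big\{|u|:\ x_\nu\cdot u=0\ \ (\nu\in I_-),\quad \sigma_\mu\,x_\mu\cdot u\ge1\ \ (\mu\in I_+)\big\}. \tag{6}$$

**Theorem 1.** *Consider SGF with any $\Delta,L,\tau>0$ and $0<b<1$.*

*(a) Fix a regular dataset with $n_-<d$. For $\alpha<2$ the dataset is of this kind w.h.p. For Lebesgue-almost every $u(0)$, almost surely there is a pattern $\sigma$ such that, as $t\to\infty$,*
$$h(u(t))\to0,\qquad \frac{u(t)}{\sqrt{\ln t}}\to\hat u_\sigma. \tag{7}$$
*The training accuracy is eventually 100%. With $\hat m=e\cdot\hat u_\sigma$ and $\hat Q=\Delta|\hat u_\sigma|^2$,*
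$$\varepsilon_{\rm gen}(t)=\frac12-\frac{L\,\big(1-e^{-\hat m^2/(2\hat Q)}\big)+o(1)}{\sqrt{2\pi\hat Q\ln t}} . \tag{8}$$

*(b) For almost every dataset with $n_-\ge d$, we have $\sup_t\mathbb E|u(t)|^2\le C(1+|u(0)|^2)$, where the expectation is over the mini-batches. For $\alpha>2$ this holds w.h.p. with $C$ independent of $d$.*

Formula (8) follows by inserting (7) in (3). The rest is proved in Appendix A, in three main steps.

First, once the loss is small, the weights run away as in (7) with probability at least $1/2$. Second, as long as some sample exerts an appreciable force and the central fields are bounded, a suitable sequence of mini-batches leads to small loss, with probability bounded below. Hence (7) can only fail if every field tends to $0$ or $\pm\infty$.

Third, we exclude limits in which an outer field tends to 0. We do not need these saddles to have a positive Lyapunov exponent. Reversibility of the mini-batch process makes them unstable *in the mean*. This forces any trajectory that stays near one of them to have finite length, so it cannot reach a saddle at infinity. A volume argument handles the remaining saddle, where all fields vanish.

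## 5 Results: comparison with gradient flow

For $\alpha<2$ the infimum of $h$ is zero w.h.p., and every point close to the infimum generalizes badly. Indeed, if $h(u)\le\epsilon$ with $\epsilon$ small, half of the outer samples have $r_\mu^2\ge\ln(1/\epsilon)-C$. Since $\sum_\mu r_\mu^2\le Cd|u|^2$ w.h.p., (4) gives $\varepsilon_{\rm gen}\ge\frac12-C/\sqrt{\ln(1/\epsilon)}$, uniformly in $d$. An algorithm can therefore generalize only by failing to minimize the loss.

With very few samples, GF overfits as well.

**Proposition 2.** *Let $\alpha<1$. The following hold w.h.p. for GF.*

*(a) For almost every $u(0)$, we have $|u(t)|\to\infty$ and $\varepsilon_{\rm gen}(t)\to1/2$.*

*(b) Suppose that the initial loss is below that of the origin: $h(u(0))\le h(0)-\beta$ with $\beta>0$. For every $T\ge2$, we have $\varepsilon_{\rm gen}(t)\ge\frac12-C/\sqrt{\ln T}$ outside a set of times of measure at most $C\sqrt T$. The constant $C$ depends only on $\alpha,\Delta,L,\beta$.*

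Near the threshold, the two algorithms behave differently.

**Theorem 3.** *For every $L>0$ and every sufficiently small $\Delta>0$, there are $\delta,c,K>0$ such that the following hold w.h.p. for $\alpha\in(2-\delta,2)$.*

*(a) From every $u(0)$ with $0<|u(0)|\le1$ and $|m(0)|\ge|u(0)|/2$, GF satisfies*
$$\sup_tQ(t)\le K,\qquad \limsup_{t\to\infty}\varepsilon_{\rm gen}(t)\le\tfrac12-c .$$
*For each such dataset, the same holds from the Gaussian initialization with probability tending to one as $R\to0$.*

*(b) There is a bounded open set, containing a local minimum of $h$, that GF never leaves and on which*
$$\varepsilon_{\rm gen}\le\tfrac12\big(e^{-c_0L^2}+\Delta^{1/8}\big).$$
*Here $c_0>0$ is an absolute constant.*

The proofs are in Appendices B and C. The barrier arises because fitting almost $d$ central samples uses up almost all dimensions. Too few remain to overfit the outer samples, unless the norm is very large.

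By Theorem 1, SGF has $\varepsilon_{\rm gen}\to1/2$ from almost all of the initial conditions in Theorem 3. Taking $L$ large and then $\Delta$ small gives an open set of initial conditions from which GF keeps an error below 1% forever, while SGF ends at 50% for every $b<1$ and every $\tau$.

The left panel of Fig. 3 in [1] uses $\alpha=2$ without ridge penalty, exactly at the threshold. There $\mathbb P(n_-<d)\to1/2$, so SGF eventually diverges on about half of the datasets. This is compatible with the finite-time curves shown there.

The results have several limits. Theorem 1(a) concerns continuous time and gives no bound on when the asymptotic regime begins. The failure relies on the onset being fixed, and the direction $\hat u_\sigma$ may still carry information about $e$. The small error in Theorem 3(b) is not proved for random initialization. We do not locate the value of $\alpha$ at which GF stops diverging.

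## A Long-time limit of SGF

The dataset is fixed, and constants may depend on it unless stated otherwise. We write $u_\perp=u-\Pi u$, and $X$ for the data matrix.

### A.1 The component spanned by the central samples

**Lemma 4.** *We have $\sup_t\mathbb E|u_\perp(t)|^2\le C(1+|u_\perp(0)|^2)$. The constant depends only on $L,b,\tau$, on upper bounds for $n/d$ and $\|X\|/\sqrt d$, and on a lower bound for the smallest nonzero eigenvalue of $d^{-1}\sum_{I_-}x_\nu x_\nu^\top$.*

*Proof.* Since $V'$ is bounded, the outer samples contribute a vector of bounded norm to (5). The central fields depend only on $u_\perp$. Hence $|u_\perp(t)-u_\perp(0)|\le Ct(1+|u_\perp(0)|)$ for $t\le1$. By (1),
$$\frac{\mathrm d}{\mathrm dt}|u_\perp|^2\le-\frac{4\theta}d\sum_{I_-}s_\nu\,(x_\nu\cdot u_\perp)^2+C|u_\perp| .$$
We use $(x\cdot u_\perp(t))^2\ge\frac12(x\cdot u_\perp(0))^2-(x\cdot(u_\perp(t)-u_\perp(0)))^2$. We also use $\mathbb E\int_0^ts_\nu\ge ct^2$, which holds for $t\le1$ and either value of $s_\nu(0)$. This gives
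$$\mathbb E|u_\perp(t)|^2\le(1-ct^2+Ct^3)|u_\perp(0)|^2+Ct(1+|u_\perp(0)|).$$
Fix a small $t$ and iterate with the Markov property. ∎

If $n_-\ge d$, then $\Pi=0$ almost surely. For $\alpha>2$, the standard bounds on Gaussian singular values [20] show that w.h.p. $\|X\|\le C\sqrt d$ and the smallest eigenvalue is at least $\Delta(\sqrt{\alpha/2}-1)^2/2$. This proves Theorem 1(b).

For the rest of this appendix the dataset is regular, with $n_-<d$. Let $\mathcal S$ be the event that (7) holds for some $\sigma$. It is invariant under time shifts.

### A.2 Runaway from small loss

**Lemma 5.** *There is $\epsilon_0>0$ such that $\mathbb P_{u,s}(\mathcal S)\ge1/2$ whenever $h(u)<\epsilon_0$.*

*Proof.* Set
$$G(u)=h(\Pi u),\qquad F(u)=\frac1d\sum_{I_+}|V'(x_\mu\cdot\Pi u)|,\qquad\vartheta=\sqrt{\ln(1/G)}.$$
When $G$ is small, the pattern $\sigma_\mu=\operatorname{sgn}(x_\mu\cdot\Pi u)$ is feasible in (6). As $G\to0$,
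$$\min_{I_+}(x_\mu\cdot\Pi u)^2=\vartheta^2+O(1),\qquad F=(2+o(1))\vartheta G,\qquad \frac{F}{|\hat u_\sigma|}\le|\nabla G|\le CF. \tag{A.1}$$
The first two relations follow from (2), since fields larger than $\vartheta+1$ contribute negligibly. The lower bound follows from $-\nabla G\cdot\hat u_\sigma\ge F$. By (2) again, changing the fields by $o(1/\vartheta)$ changes each $V'$ by $o(F)$.

Cut time into consecutive blocks of lengths $k=k_0,k_0+1,\dots$. Call a block *good* if two conditions hold:

- each $s_\mu$ has time average within $k^{-1/4}$ of $b$;
- all central samples are simultaneously active for a fraction at least $b^{n_-}/2$ of the block.

The Chernoff bound for finite Markov chains [21] shows that a block fails to be good with probability at most $Ce^{-c\sqrt k}$, from any initial state. For large $k_0$, all blocks are good with probability at least $1/2$. We work on this event. Below, $o(1)$ refers to $k\to\infty$, and $\delta$ denotes the increment over a block.

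We claim that at the start of each block
$$G\le k^{-3/2},\qquad |u_\perp|\le k^{-1/4}. \tag{A.2}$$
This holds at $k_0$ if $\epsilon_0$ is small. Assume it at $k$, and evaluate $G,F,\vartheta$ at the start of the block.

As long as $|u_\perp|\le2k^{-1/4}$ and $\Pi u$ has moved by less than $k^{-1/4}$, all outer samples have $\sigma_\mu r_\mu\ge\vartheta-1$. Their total force and the current value of $|\nabla G|$ are then at most $G^{0.95}$. The central force does not move $\Pi u$ and does not increase $|u_\perp|$. Since $kG^{0.95}\le k^{-2/5}$, both conditions persist throughout the block, and $\sigma$ does not change.

When all central samples are active, they contract $u_\perp$ at a fixed rate. At the end of the block we therefore have $|u_\perp|\le e^{-ck}+k^{-2/5}\le(k+1)^{-1/4}$, and
$$|\delta G|\le kG^{1.9}=o(G). \tag{A.3}$$
If $G<k^{-3}$, this proves (A.2) at $k+1$. If $G\ge k^{-3}$, the fields stay within $O(k^{-1/4})=o(1/\vartheta)$ of the initial values of $x_\mu\cdot\Pi u$. Hence
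$$\delta(\Pi u)=-bk\,(\nabla G+o(F)),\qquad \delta G=-(1+o(1))\,bk\,|\nabla G|^2. \tag{A.4}$$
By (A.1), $\delta(1/G)$ then lies between two positive constant multiples of $k\vartheta^2$. This again gives (A.2) at $k+1$.

Next, (A.3) gives $\delta(G^{-0.9})\le k$. Thus $G^{-0.9}=O(k^2)$, so $G\ge k^{-3}$ for all large $k$, and (A.4) applies from then on. Summing $\delta(1/G)$ yields $1/G=k^{2+o(1)}=t^{1+o(1)}$, that is, $\vartheta\sim\sqrt{\ln t}$. Moreover,
$$\delta\vartheta=(1+o(1))\frac{|\delta G|}{2\vartheta G}=(1+o(1))\frac{bk|\nabla G|^2}{F}\ge(1-o(1))\frac{|\delta(\Pi u)|}{|\hat u_\sigma|}.$$
Summing again gives $|u|\le(1+o(1))|\hat u_\sigma|\,\vartheta$. By (A.1) and (A.2), every limit point of $u/\sqrt{\ln t}$ is feasible in (6). Its norm is at most $|\hat u_\sigma|$, so it equals $\hat u_\sigma$. Finally $h\to0$, because $G\to0$ and $u_\perp\to0$. ∎

### A.3 Reaching small loss

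Define the *activity* $\mathcal A(u)=\sum_\mu|\Lambda_\mu'(r_\mu)|$.

**Lemma 6.** *For all $\beta,M>0$, the probability $\mathbb P_{u,s}(\mathcal S)$ is bounded below by a positive constant on the set $\{\mathcal A(u)\ge\beta,\ |u_\perp|\le M\}$.*

*Proof.* Suppose that it tends to zero along a sequence $(u_j,s)$ in this set. After extracting a subsequence, each field converges in $[-\infty,\infty]$. Let $T\supseteq I_-$ be the set of samples with a finite limit, and let $W$ be their span. The projection of $u_j$ onto $W$ converges to some $v$. The activity bound gives $v\ne0$.

On bounded time intervals, the forces of the samples outside $T$ tend to zero, uniformly over mini-batch paths. So do their losses. The projected trajectories therefore converge to those of the system on $W$ that contains only the samples in $T$ and starts at $v$.

We construct a finite sequence of mini-batches that brings the loss of this reduced system below $\epsilon_0/2$. If $T=I_-$, it suffices to activate all central samples for a long time. Otherwise pick $\mu\in T\cap I_+$ and proceed as follows.

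1. If $r_\mu=0$, briefly activate a single sample of $T$ whose field is nonzero. By (R1), this makes $r_\mu\ne0$.
2. Activate $\mu$ alone. Then $|r_\mu|$ increases to infinity, so we reach $v'+\gamma x_\mu$, with $v'$ fixed and $|\gamma|$ as large as we wish.
3. Activate the central samples alone. The weights converge to $\Pi v'+\gamma\Pi x_\mu$. There the central fields vanish and, by (R1), all outer fields in $T$ are large.

The trajectory depends continuously on the mini-batch path in $L^1$. Since $0<b<1$, every $L^1$ neighborhood of a piecewise constant path has positive probability. Thus the set $\{h<\epsilon_0\}$ is reached from $(u_j,s)$ with probability bounded below for large $j$. Lemma 5 gives a contradiction. ∎

### A.4 Excluding the saddles

**Lemma 7.** *Let $T\supseteq I_-$ contain some, but not all, outer samples. From any initial state, the event that $r_\mu\to0$ for $\mu\in T$ and $|r_\mu|\to\infty$ for $\mu\notin T$ has probability zero.*

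*Proof.* Let $P_W$ be the projection onto $W=\operatorname{span}\{x_\mu:\mu\in T\}$. Set $v=P_Wu$, and $f_\mu=-V'(r_\mu)/d$ for $\mu\notin T$. We first study the linear system
$$\dot v=A(s)v+\sum_{\mu\notin T}s_\mu f_\mu P_Wx_\mu,\qquad \dot f=0,\qquad A(s)=-\frac1d\sum_{\mu\in T}s_\mu\Lambda_\mu''(0)\,x_\mu x_\mu^\top. \tag{A.5}$$

*An unstable mode.* By reversibility, $\mathcal G+A(s)$ is self-adjoint on $L^2(\pi;W)$. Test it on the constant function $\Pi x_\mu\in W$, where $\mu\in T\cap I_+$. The central terms vanish and the outer terms have a positive sum. So there is an eigenvalue $\zeta>0$, with an eigenfunction $\psi\neq0$. For $\mu\notin T$, put $\chi_\mu=(\zeta-\mathcal G)^{-1}[s_\mu\,\psi(s)\cdot x_\mu]$, and define
$$Y=\psi(s)\cdot v+\chi(s)\cdot f .$$
The generator of the joint process $(v,f,s)$ in (A.5) maps $Y$ to $\zeta Y$. Hence $e^{-\zeta t}Y(t)$ is a martingale.

*Every initial condition excites this mode.* We claim that $\mathbb E|Y(1)|>0$ for every initial $s$ and every $(v,f)\ne0$. Write the right side of (A.5) as $\sum_\mu s_\mu B_\mu(v,f)$, with linear maps $B_\mu$, and suppose that $Y(1)=0$ almost surely.

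With positive probability, the chain approximates any sequence of single-sample batches, followed by the empty batch and a last-moment switch to any state $s'$. By continuity, each linear form $(\psi(s'),\chi(s'))$ vanishes on
$$e^{t_jB_{\mu_j}}\cdots e^{t_1B_{\mu_1}}(v,f),\qquad t_i\ge0,\quad\textstyle\sum_it_i<1 .$$
Differentiating at zero, it vanishes on every $B_{\mu_j}\cdots B_{\mu_1}(v,f)$. By (R1), some $B_\mu(v,f)$ has the form $(v',0)$ with $v'\neq0$. Two more factors produce a nonzero multiple of $(x_\nu,0)$, for any prescribed $\nu\in T$. Hence $\psi(s')\perp W$ for all $s'$, a contradiction.

Thus $\mathbb E|Y(1)|$ is a norm in $(v,f)$. The martingale property gives $\mathbb E|Y(t)|\ge ce^{\zeta t}(|v(0)|+|f|)$ for $t\ge1$. Since $|Y|\le C(|v|+|f|)$, we can fix $t_0$ such that
$$\mathbb E|v(t_0)|\ge3\,(|v(0)|+|f|)$$
for every initial state of (A.5).

*The nonlinear system.* Let $\mathcal U$ be the region where $|v|\le\epsilon$ and $|r_\mu|\ge1/\epsilon$ for all $\mu\notin T$. For the true dynamics,
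$$|\dot u|\le C(|v|+|f|),\qquad \dot f_\mu=-V''(r_\mu)\,x_\mu\cdot\dot u/d,$$
and $\dot v$ differs from (A.5) by $O(|v|^3)$. Recall that $V''$ vanishes at infinity. Starting in $\mathcal U$, Grönwall's inequality shows that the true and linear solutions differ on $[0,t_0]$ by $o(|v(0)|+|f(0)|)$ as $\epsilon\to0$, uniformly over mini-batch paths.

Fix a small $\epsilon$, and let $v_j,f_j$ be the values at time $jt_0$. Whenever $u(jt_0)\in\mathcal U$,
$$\mathbb E\big[\,|v_{j+1}|\ \big|\ \mathcal F_{jt_0}\big]\ge|v_j|+\big(|v_j|+|f_j|\big),$$
where $\mathcal F_t$ is the natural filtration. Start from any index at which $u\in\mathcal U$, and stop at the first index at which $u\notin\mathcal U$. The stopped sequence $|v_j|$ is bounded, so the sum of $|v_j|+|f_j|$ before stopping has finite expectation.

The length of the trajectory during step $j$ is at most $C(|v_j|+|f_j|)$. Almost surely, then, a trajectory that eventually stays in $\mathcal U$ has finite length. None of its fields can diverge. ∎

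**Lemma 8.** *For almost every $u(0)$, the probability that all fields tend to zero is zero. The same holds for GF.*

*Proof.* We may restrict the flow to the span of the data. Fix a mini-batch path along which each $s_\mu$ has time average $b$, taking $b=1$ for GF. The divergence of the vector field (5) is $-d^{-1}\sum_\mu s_\mu\Lambda_\mu''(r_\mu)|x_\mu|^2$. At the origin its time average is
$$\frac{2b\theta}{d}\Big(e^{L^2}\sum_{I_+}|x_\mu|^2-\sum_{I_-}|x_\mu|^2\Big),$$
which is positive by (R2).

Take a small ball around the origin, and consider the initial points whose trajectories stay in it after time $j$. By Liouville's formula, the Jacobian of the flow tends to infinity at each of these points. Their images lie in a set of bounded volume, so by Fatou's lemma they form a null set. Take the union over $j\in\mathbb N$ and apply Fubini's theorem. ∎

### A.5 Proof of Theorem 1(a)

By the Markov property and Lévy's zero–one law, $\mathbb P_{u(t),s(t)}(\mathcal S)\to0$ along rational times, almost surely on $\mathcal S^c$. We argue on that event.

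Lemma 6 and the continuity of $u$ imply that, for all $\beta,M>0$, every sufficiently late time has $\mathcal A\le\beta$ or $|u_\perp|\ge M$. The first alternative implies $|u_\perp|\le C\beta$. So for large $M$ the trajectory cannot pass from one alternative to the other. Lemma 4 and Fatou's lemma give $\liminf|u_\perp|<\infty$, which rules out the second alternative for large $M$. Hence $\mathcal A(u(t))\to0$.

It follows that the central fields tend to zero and, by continuity, that each outer field tends to $0$, $+\infty$ or $-\infty$. Lemmas 7 and 8 exclude every case in which an outer field tends to zero. In the remaining case $h\to0$, and Lemma 5 contradicts $\mathbb P_{u(t),s(t)}(\mathcal S)\to0$. Thus $\mathbb P(\mathcal S^c)=0$. Finally, $h\to0$ implies that all training samples are eventually classified correctly. ∎

## B Gradient flow with fewer samples than dimensions

We prove Proposition 2. For $\alpha<1$, w.h.p. all $n$ singular values of $X/\sqrt d$ lie between two positive constants. For the lower bound, project out $e$ and use the Gaussian estimate [20]. Hence
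$$|\nabla h|^2\ge\frac cd\sum_\mu\Lambda_\mu'(r_\mu)^2,\qquad\text{while}\qquad\int_0^\infty|\nabla h|^2\,\mathrm dt\le h(u(0)).$$

(a) The gradient is Lipschitz and bounded along the trajectory, so the integrand is uniformly continuous and tends to zero. Each field therefore tends to $0$ or $\pm\infty$. By Lemma 8, for almost every $u(0)$ some field diverges. Now use (4).

(b) At all times $h\le h(0)-\beta$, so at least $cd$ outer samples have $|r_\mu|\ge c$. Outside a set of times of measure $C\sqrt T$, we also have $|\nabla h|^2\le T^{-1/2}$. At such times, half of those samples have $|V'(r_\mu)|\le CT^{-1/4}$. For large $T$, (2) then gives $r_\mu^2\ge\frac15\ln T$. Thus $|u|^2\ge c\ln T$, and (4) concludes. Bounded values of $T$ are covered by enlarging $C$. ∎

## C The loss barrier near two samples per dimension

We fix $L$, take $\Delta$ small, choose $\delta$, and finally let $d\to\infty$. Put $J=\ln(1/\Delta)$. Constants denoted $C$ or $c$ may depend on $L$, but not on $\Delta$ or $d$. Replacing $(x_\mu,z_\mu)$ by $(c_\mu x_\mu,c_\mu z_\mu)$ for $\mu\in I_+$, we may assume that the outer fields are $r_\mu=m+z_\mu\cdot g$, where $g=\sqrt\Delta\,u$.

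### C.1 Spectral estimates

Let $B=d^{-1}\sum_{I_-}z_\nu z_\nu^\top$, and let $P_\omega$ be its spectral projection on $[0,\omega^2]$. Then
$$Q=|g|^2,\qquad m=\frac{e\cdot g}{\sqrt\Delta},\qquad D(u):=\frac1d\sum_{I_-}r_\nu^2=g\cdot Bg,\qquad h\ge\theta D .$$

The spectral distribution of $B$ converges to a Marchenko–Pastur law [22]. By rotational invariance, so does its spectral measure at $e$. The limit is weakly continuous in $\alpha$. At $\alpha=2$ it gives $[0,\omega^2]$ the mass $\pi^{-1}\int_0^\omega\sqrt{4-x^2}\,\mathrm dx$, which lies in $[0.55\,\omega,0.64\,\omega]$ for $\omega\le1$. For $\delta$ small enough, w.h.p.,
$$\tfrac1d\operatorname{tr}P_\omega\le\omega\ \text{ and }\ |P_\omega e|^2\le\omega\quad(\omega\ge\Delta^2),\qquad |P_\omega e|^2\ge\tfrac\omega2\quad(\Delta^2\le\omega\le1). \tag{C.1}$$
Also, w.h.p. $d/2\le n_\pm\le d$, and the matrix with rows $z_\mu$ has norm at most $3\sqrt d$.

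Integration by parts in (C.1) bounds both $d^{-1}\operatorname{tr}B^{-1}(1-P_\omega)$ and $e\cdot B^{-1}(1-P_\omega)e$ by $2/\omega$. Define $\mathcal K(\rho,E)=\{g:|g|\le\rho,\ g\cdot Bg\le E\}$. For $g$ in this set and any vector $z$,
$$|z\cdot g|\le\rho\,|P_\omega z|+\sqrt E\,|B^{-1/2}(1-P_\omega)z| .$$
Write $\mathsf w(\mathcal K)=\mathbb E\sup_{g\in\mathcal K}z\cdot g$, with $z\sim\mathcal N(0,I_d)$, for the Gaussian width. If $\sqrt E/\rho\ge\Delta^2$, the choice $\omega=\sqrt E/\rho$ gives
$$\sup_{g\in\mathcal K(\rho,E)}(e\cdot g)^2\le6\rho\sqrt E,\qquad \mathsf w(\mathcal K(\rho,E))^2\le6d\rho\sqrt E. \tag{C.2}$$

We use two standard facts [20].

- *Sudakov's inequality.* An $\eta$-separated subset of $\mathcal K$ has at most $\exp(C\,\mathsf w(\mathcal K)^2/\eta^2)$ points, with $C$ absolute.
- *Chevet's inequality with Gaussian concentration.* Let $Z$ have $k$ independent standard Gaussian rows, and let $\mathcal K$ lie in the ball of radius $\rho$. Then $\sup_{g\in\mathcal K}|Zg|\le\mathsf w(\mathcal K)+2\rho\sqrt k$ with probability at least $1-e^{-k/2}$.

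### C.2 The barrier

The next lemma is a localized small-ball estimate, in the spirit of [23]. Let $\varphi$ be the standard Gaussian density.

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. Let $\Delta\le1/6$, and let $E>0$, $a\ge1$ and $\kappa>2L$ be independent of $d$. Set*
$$K=\frac{36E}{\Delta^2a^4},\qquad p=\frac{C_0\,a\sqrt E}{\kappa},\qquad\Omega=\{u:\ Q<K,\ |m|>L+a\sqrt Q\}.$$
*Suppose that*
$$\kappa\le\min\big(a\sqrt K,\ 2L+2\sqrt K\big),\qquad p\le\frac{(\kappa-2L)\,\varphi(a+1)}{\sqrt K}. \tag{C.3}$$
*Then w.h.p. every $u\in\partial\Omega$ with $D(u)\le E$ has $h(u)\ge pV(\kappa)/8$.*

*Proof.* Condition on the labels and the central samples. Note that $\sqrt{E/K}=\Delta a^2/6\ge\Delta^2$. If $Q=K$ and $D\le E$, then (C.2) gives $m^2\le6\sqrt{KE}/\Delta=a^2K$. All boundary points under consideration therefore lie in
$$\mathcal T=\{(m,g):\ g\in\mathcal K(\sqrt K,E),\ |m|\le L+a|g|\},$$
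where we now treat $m$ as a free variable.

*A partition of $\mathcal T$.* Put $\rho=\kappa/(100a)$. A subset of $\mathcal K(\sqrt K,E)$ of diameter at most $\rho'\le2\sqrt K$ lies in a translate of $\mathcal K(\rho',4E)$. By (C.2) and Sudakov's inequality, it splits into at most $\exp(Cd\sqrt E/\rho')$ sets of diameter at most $\rho'/2$. Iterate down to diameter $\rho$, and cut the range of $m$ into intervals of length $\kappa/100$. This partitions $\mathcal T$ into
$$O(1)\cdot\exp(C_1d\sqrt E/\rho)=O(1)\cdot\exp(100\,C_1\,pd/C_0)$$
cells, where $C_1$ is absolute. Choose a point $(m_0,g_0)$ in each cell. Let $\hat g_0=g_0/|g_0|$, or any unit vector if $g_0=0$.

*One cell.* There is $\xi_0\in[-a,a]$ with $\big|m_0+|g_0|\xi_0\big|\le L$. If $z_\mu\cdot\hat g_0$ is within $(\kappa/2-L)/\sqrt K$ of $\xi_0$, then
$$|m_0+z_\mu\cdot g_0|\le\kappa/2,\qquad|z_\mu\cdot\hat g_0|\le a+1 .$$
By (C.3), this happens with probability at least $p$ for each outer sample. Except with probability $e^{-pn_+/8}$, it happens for at least $k=\lceil pn_+/2\rceil\ge pd/4$ samples. Select the first $k$ of them.

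Their components $z_\mu^\perp$ orthogonal to $\hat g_0$ are independent of this selection. For $C_0$ large, (C.2) gives $\mathsf w(\mathcal K(\rho,4E))^2\le12d\rho\sqrt E\le\rho^2k$. Projection does not increase the width or the radius. By Chevet's inequality, except with probability $e^{-k/2}$,
$$\sum_{\text{selected }\mu}\big(z_\mu^\perp\cdot(g-g_0)\big)^2\le9\rho^2k$$
for all $(m,g)$ in the cell. For each such point, at least $k/2$ selected samples have $|z_\mu^\perp\cdot(g-g_0)|\le5\rho$. Their fields satisfy
$$|m+z_\mu\cdot g|\le\frac\kappa2+\frac\kappa{100}+(a+1)\rho+5\rho<\kappa .$$
These samples contribute at least $kV(\kappa)/(2d)\ge pV(\kappa)/8$ to $h$.

The failure probability is at most $2e^{-pd/16}$ per cell. A union bound concludes, for $C_0$ large. ∎

We apply the lemma with two choices of parameters, where $\epsilon_1=\varphi(2)/(48C_0)$.

| Region | $E$ | $a$ | $\kappa$ | $K$ | Order of $pV(\kappa)$ |
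|---|---|---|---|---|---|
| $\Omega_1$ | $E_1=\epsilon_1\Delta J$ | $1$ | $\sqrt J/2$ | $36\epsilon_1J/\Delta$ | $\Delta^{3/4}$ |
| $\Omega_2$ | $E_2=900\Delta^2J^2$ | $\sqrt J/2$ | $2L+1$ | $720^2$ | $\Delta J^{3/2}$ |

For small $\Delta$, the first condition in (C.3) holds in both cases. For $\Omega_1$, we have $p=2C_0\sqrt{\epsilon_1\Delta}$, and the right side of the second condition is at least $\varphi(2)\sqrt\Delta/(24\sqrt{\epsilon_1})=p$. For $\Omega_2$, we have $p=\Delta^{1+o(1)}$, and the right side is $\Delta^{1/8+o(1)}$.

In both cases $pV(\kappa)/8>\theta E_i$ for small $\Delta$. Boundary points with $D>E_i$ also have $h>\theta E_i$. Thus, w.h.p.,
$$h>\theta E_i\quad\text{on }\partial\Omega_i,\qquad i=1,2. \tag{C.4}$$

### C.3 Points below the barrier

For a fixed $\omega\in[18\Delta J,1]$, define
$$u_\omega=3\sqrt J\,\frac{P_\omega e}{|P_\omega e|^2}.$$
By (C.1), it has $m=3\sqrt J$, $Q\le18\Delta J/\omega\le1$ and $D\le\omega^2Q\le18\omega\Delta J$.

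This vector is independent of the noise of the outer samples, and
$$\mathbb E\,V(m+\sqrt Q\,\xi)\le e^{L^2}e^{-m^2/(1+2Q)}\le e^{L^2}\Delta^3 .$$
The outer samples therefore contribute at most $2e^{L^2}\Delta^3$ to $h$, w.h.p.

The vector of central fields has a rotation-invariant law in $\mathbb R^{n_-}$, because rotating the central noise matrix on the left leaves $B$ unchanged. Hence $d^{-1}\sum_{I_-}r_\nu^4\le8D^2$ w.h.p. By (1), the central samples contribute at most $\theta D+D^2$. For small $\Delta$ we conclude that, w.h.p.,
$$h(u_\omega)\le20\,\theta\omega\Delta J. \tag{C.5}$$

**Proof of Theorem 3(b).** Take $\omega=18\Delta J$. Then $u_\omega\in\Omega_2$ and $h(u_\omega)\le0.4\,\theta E_2$. The set $\{u\in\Omega_2:h(u)<\theta E_2\}$ is thus nonempty, open and bounded. By (C.4), GF cannot leave it, and it contains every minimizer of $h$ over the closure of $\Omega_2$. On $\Omega_2$, formula (3) gives
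$$2\varepsilon_{\rm gen}\le\mathbb P(|\xi|>L/720)+\mathbb P(\xi>\sqrt J/2)\le e^{-L^2/(2\cdot720^2)}+\Delta^{1/8}.\qquad∎$$

### C.4 Gradient flow enters the trap

We prove Theorem 3(a). By symmetry, assume $m(0)>0$. Put $r_0=L+1$.

**Growth of the magnetization.** Write GF as $\dot u=M(u)u$, with
$$M(u)=-\frac1d\sum_\mu\frac{\Lambda_\mu'(r_\mu)}{r_\mu}\,x_\mu x_\mu^\top=q(u)\,ee^\top+O(\sqrt\Delta),\qquad q(u)=-\frac1d\sum_{I_+}\frac{V'(r_\mu)}{r_\mu}.$$
The remainder is in operator norm and is uniform in $u$. We also have
$$\frac1d\sum_{I_+}(r_\mu-m)^2+D(u)\le9\Delta|u|^2. \tag{C.6}$$
For $|u|\le6r_0$, most outer fields are therefore bounded by $6r_0+1$, so $q\ge q_0(L)>0$.

The cosine $\gamma=m/|u|$ obeys $\dot\gamma=q\gamma(1-\gamma^2)+O(\sqrt\Delta)$. In this ball the right side is positive at $\gamma=1/2$, so $\gamma\ge1/2$ persists, and $\dot m\ge q_0m/2$. The flow thus reaches $m=3r_0$ in finite time, with $|u|\le6r_0$.

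**Descent below the barrier.** Let $u^*=u_\omega$ with $\omega=\epsilon_1/80$, and let $r^*_\mu$ be its fields. By (C.5), $h(u^*)\le\theta E_1/4$. Also $|u^*|\le C\sqrt J$.

Consider the ball $|u-u^*|\le|u^*|+6r_0+1$, whose interior contains the current point. In this ball $|u|\le C\sqrt J$, and (C.6) gives
$$h(u)=\frac{n_+}dV(m)+O(\sqrt{\Delta J}).$$
Since $h$ decreases, $m$ cannot fall from $3r_0$ to $2r_0$ while the flow is in the ball.

Call an outer sample *bad* if $\min(r_\mu,r_\mu^*)<r_0$. For all other samples, the loss is convex between $r_\mu$ and $r_\mu^*$. Since $V$, $V'$ and $rV'$ are bounded,
$$\nabla h(u)\cdot(u-u^*)\ge h(u)-h(u^*)-\mathcal R,\qquad\mathcal R=\frac Cd\sum_{\rm bad}(1+|r_\mu^*|).$$
Let $\beta d$ be the number of bad samples. Chebyshev's inequality, Cauchy–Schwarz and (C.6) give
$$\beta\le C\Delta\,(1+J/m^2),\qquad\mathcal R\le C\big(\beta\sqrt J+\sqrt{\beta\Delta J}\big).$$
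There are two cases.

- If $m\ge\sqrt J/2$, then $\mathcal R\le C\Delta\sqrt J=o(E_1)$ as $\Delta\to0$.
- If $m<\sqrt J/2$, then $\mathcal R\le C\Delta J^{3/2}$. In this case (C.6) gives $h\ge cV(\sqrt J/2+1)\ge\Delta^{1/3}$.

So $\mathcal R\le h/4$ whenever $h\ge\theta E_1$. As long as $h\ge\theta E_1$, it follows that
$$\frac12\frac{\mathrm d}{\mathrm dt}|u-u^*|^2\le-\frac h2\le-\frac{\theta E_1}2 .$$
The flow therefore stays in the ball and reaches $h=\theta E_1$ in finite time.

**Trapping.** At that time $Q\le C\Delta J$ and $m\ge2r_0$, so $u\in\Omega_1$. By (C.4), it never leaves $\Omega_1$. This gives the bound on $Q$, with $K=36\epsilon_1J/\Delta$. On $\Omega_1$, the pair $(m,Q)$ belongs to the compact set $\{|m|\ge L,\ \Delta m^2\le Q\le K\}$. There the function (3) is continuous and strictly below $1/2$. Its maximum is thus below $1/2$ by an amount independent of $d$.

**Small random initialization.** For small $\Delta$, the matrix $M(0)=q(0)ee^\top+O(\sqrt\Delta)$ has a simple top eigenvalue. Its eigenvector has absolute cosine greater than $3/4$ with $e$. For almost every $z$, there is therefore a time $t$ at which $\exp(tM(0))z$ has absolute cosine greater than $1/2$ with $e$.

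If $u(0)=\sqrt R\,z$, then $u(\cdot)/\sqrt R$ converges on $[0,t]$ to this linear solution as $R\to0$. For small $R$, the flow remains in the unit ball up to time $t$, and $u(t)$ satisfies the initial condition treated above. Averaging over Gaussian $z$ completes the proof. ∎
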